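\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hilb}{\mathbb{H}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\Hs}[1]{\Big\|#1\Big\|_{\mathrm{HS}}}
\newcommand{\tnk}{t_{n,k}}
\newcommand{\Ch}{\widehat{C}_k}
\newcommand{\Ct}{C_{\tnk}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
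\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sub-Gaussian Concentration and Exact Minimax Constants\\ for the Covariance Operator of Functional Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis of functional extremes relies on the empirical covariance operator of the angles of the $k$ largest among $n$ observations in a Hilbert space. Clémençon, Huet and Sabourin bounded its Hilbert--Schmidt distance to the covariance above the $1-k/n$ radial quantile by a Bernstein-type inequality, and left the optimal constants open. We first show that, for every $n$ and $k$, this distance exceeds $\eps$ with probability at most $3\exp(-k\eps^2/4)$. No estimator admits a larger constant than $1/4$ in the exponent. A bounded differences inequality for the $k$ largest observations gives a version that holds for all $k$ at once, and so covers thresholds chosen from the data. We then find the exact constants. As $k\to\infty$ and $k/n\to0$, the minimax radius of a confidence ball of level $1-\delta$ is equivalent to $\sqrt{2/k}\,\Phi^{-1}(1-\delta/2)$ for every $\delta\le0.05$, and the minimax quadratic risk is equivalent to $2/k$. The empirical covariance operator attains both.
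\end{abstract}

\tableofcontents

\section{Introduction}

When the observations are curves, such as daily profiles of electricity demand or of a pollutant, the few largest ones often matter most, and describing their shapes calls for dimension reduction. Principal Component Analysis (PCA) was adapted to multivariate extremes by \cite{CT19} and \cite{DS21}, and to extremes in a separable Hilbert space $\Hilb$ by \cite{CHS}. Write an observation as $X=R\Theta$ with $R=\|X\|$. The method keeps the angles $\Theta_{(1)},\dots,\Theta_{(k)}$ of the $k$ observations of largest norm in an independent sample of size $n$, and diagonalizes
\[
\Ch=\frac1k\sum_{i=1}^k\Theta_{(i)}\otimes\Theta_{(i)} .
\]
This operator estimates $\Ct$, where $C_t=\E[\Theta\otimes\Theta\mid R>t]$ and $\tnk$ is the $1-k/n$ quantile of $R$. The main statistical result of \cite{CHS}, their Theorem~4.2, is that with probability at least $1-\delta$,
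\begin{equation}\label{eq:old}
\hs{\Ch-\Ct}\le\frac{1+4\sqrt{\log(2/\delta)}+\sqrt{8\log(4/\delta)}}{\sqrt k}+\frac{8\log(2/\delta)+4\log(4/\delta)}{3k}.
\end{equation}
Their guarantees for eigenspaces follow from this bound. They leave aside the optimality of the constants (their Remark~4.4) and the choice of $k$ (their Remark~4.3). Both points matter in practice. The left-hand side of \eqref{eq:old} never exceeds $\sqrt2$, whereas for $k=100$ and $\delta=0.05$ the right-hand side is about $1.62$. Moreover $k$ is usually selected after looking at the data, which \eqref{eq:old} does not allow.

To our knowledge \eqref{eq:old} has remained the best available bound. Its closest predecessor is the uniform bound of \cite{DS21} on the reconstruction risk in $\rset^d$, which has the same Bernstein form; see the review by \cite{CSW26}. Later work on PCA for extremes has mostly been asymptotic. \cite{Dr25} studies the limit behavior of the projections and of the excess risk in $\rset^d$, and \cite{BF25} study the selection of the number of components. Concentration of empirical measures on rare regions is treated by \cite{GSC15} and \cite{LSS22}, and surveyed by \cite{CS25}. For univariate data, concentration of order statistics and non-asymptotic rules for choosing $k$ are developed by \cite{BT12,BT15} and \cite{LST25}.

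The problem differs from the estimation of an ordinary mean because the threshold is random. The error has two sources of the same order: the variability of the angles, and the gap between the empirical and the true radial quantile. In \eqref{eq:old} they are bounded separately and added. However, the two cannot be at their largest together. With $r=\hs{\Ct}$, the first has variance $(1-r^2)/k$, and the second has mean square at most about $(1+r^2)/k$. They are also asymptotically independent. This suggests a total variance of $2/k$, and the purpose of this paper is to prove that this value governs both the finite-sample deviations and the minimax risk.

We make two contributions. $(i)$ In Section~\ref{sec:conc} we prove that, for all $n$ and $k$, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\hs{\Ch-\Ct}\le2\sqrt{\frac{\log(3/\delta)}{k}}
\end{equation}
(Theorem~\ref{thm:subg}). The term of order $1/k$ disappears, and the leading term of \eqref{eq:old} is divided by at least $2+\sqrt2$ for every $\delta$. Theorem~\ref{thm:unif} gives a bound valid for all $k$ simultaneously, at the price of an iterated logarithm. It rests on a bounded differences inequality, with optimal constant, for symmetric functions of the $k$ largest observations. $(ii)$ In Section~\ref{sec:minimax} we show that the factor $2$ in \eqref{eq:new} cannot be lowered by any estimator. More precisely, for every $\delta\le0.05$, the smallest radius that can be guaranteed over all regularly varying laws is asymptotically $\sqrt{2/k}\,\Phi^{-1}(1-\delta/2)$, and $\Ch$ achieves it (Theorem~\ref{thm:minimax}).

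Section~\ref{sec:back} sets the notation and recalls the classical tools we use. Section~\ref{sec:num} compares the bounds numerically. Three technical proofs are given in the Appendix.

\section{Background and Preliminaries}\label{sec:back}

Throughout, $\Hilb$ is a real separable Hilbert space and $X_1,\dots,X_n$ are independent copies of a random element $X$ of $\Hilb$. They are denoted by $X_{(1)},\dots,X_{(n)}$ once sorted by decreasing norm. We assume that $R=\|X\|$ has a continuous distribution function. This rules out ties and gives $\PP(R>\tnk)=k/n$, two facts that the proof of \eqref{eq:old} also uses. The letter $g$ stands for a standard Gaussian variable, with density $\phi$, distribution function $\Phi$, and $\bPhi=1-\Phi$.

\subsection{Extreme Angles and their Covariance Operators}

The element $X$ is regularly varying with index $\alpha>0$ if $t\mapsto\PP(R>t)$ is regularly varying with index $-\alpha$ and the law of $\Theta$ given $R>t$ converges weakly as $t\to\infty$. In that case $C_t$ converges in Hilbert--Schmidt norm to an operator $C_\infty$ \citep[Theorem~4.1]{CHS}. Our upper bounds do not need regular variation. Our lower bounds hold even if it is assumed.

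Let $\Sa$ be the Hilbert space of self-adjoint Hilbert--Schmidt operators on $\Hilb$, and let $\K$ be the closed convex set of nonnegative operators in its unit ball. The operator $Y=\Theta\otimes\Theta$ lies in $\K$ and $\hs Y=1$. For $A,B\in\K$ we have $\langle A,B\rangle\ge0$, hence
\begin{equation}\label{eq:cone}
\hs{A-B}^2\le1+\hs B^2\le2 .
\end{equation}
Let $U$ be the survival function of $R$ evaluated at $R$. It is uniform on $(0,1)$, and the extreme observations are those with the smallest values $U_{(1)}<U_{(2)}<\cdots$. For $u\in(0,1]$, let $Q_u$ be the law of $Y$ given $U\le u$, let $M_u\in\K$ be its mean, and put
\[
r_u=\hs{M_u},\qquad s_u=1-r_u^2,\qquad b_u=(1+r_u^2)^{1/2}.
\]
Under $Q_u$ we have $\E\hs{Y-M_u}^2=s_u$, and by \eqref{eq:cone} every element of $\K$ is within distance $b_u$ of $M_u$. The trade-off described in the Introduction is the identity $s_u+b_u^2=2$. We write
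\[
q=k/n,\qquad N=\sum_{i=1}^n\1\{U_i\le q\},\qquad S_k=k(\Ch-\Ct)=\sum_{i=1}^k(Y_{(i)}-M_q).
\]
We use three standard properties of independent samples.
\begin{enumerate}
\item[(F1)] Given $N$ and the observations with $U_i>q$, the $N$ operators $Y_i$ with $U_i\le q$ are independent with law $Q_q$.
\item[(F2)] For $k<n$, given $U_{(k+1)}=u$, the $k$ operators $Y_i$ with $U_i<u$, listed by increasing $i$, are independent with law $Q_u$.
\item[(F3)] $U_{(k+1)}$ is distributed as $\Gamma_{k+1}/\Gamma_{n+1}$, where the $\Gamma_j$ are the partial sums of independent standard exponential variables. This ratio is independent of $\Gamma_{n+1}$.
\end{enumerate}

\subsection{Probabilistic and Statistical Tools}\label{sec:tools}

The first tool is due to \cite{Pi94}. We include the short proof because we need a nonzero starting point. Set $\psi(\theta)=e^\theta-1-\theta$.

\begin{lemma}\label{lem:pinelis}
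Let $Z_1,\dots,Z_m$ be independent centered elements of a separable Hilbert space, with $\|Z_i\|\le b$ and $\E\|Z_i\|^2=s$. For every vector $v$ and every $\lambda>0$,
\[
\E\cosh\Big(\lambda\Big\|v+\sum_{i=1}^mZ_i\Big\|\Big)\le\cosh(\lambda\|v\|)\Big(1+\frac s{b^2}\psi(\lambda b)\Big)^m .
\]
\end{lemma}
\begin{proof}
By successive conditioning we may take $m=1$. The function $f(t)=\cosh(\lambda\|v+tZ_1\|)$ is smooth. Using $\sinh y\le y\cosh y$ for $y\ge 0$, we get $f''(t)\le\lambda^2\|Z_1\|^2f(t)\le\lambda^2\|Z_1\|^2e^{\lambda bt}f(0)$ for $t\ge0$. Since $\E f'(0)=0$, the claim follows from $f(1)=f(0)+f'(0)+\int_0^1(1-t)f''(t)\ud t$.
\end{proof}

\paragraph*{Gaussian isoperimetry} We use the inequality of \cite{Bo75} and \cite{ST78} in the following form. If $\omega$ is a standard Gaussian vector in $\rset^m$ and $f:\rset^m\to\rset$ is $L$-Lipschitz, then $f(\omega)$ is distributed as $\chi(g)$ for some nondecreasing $L$-Lipschitz function $\chi$.

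\paragraph*{The local asymptotic minimax theorem} Let $(P_{n,h})_{h\in\rset}$ be experiments such that, under $P_{n,0}$, $\log(\mathrm dP_{n,h}/\mathrm dP_{n,0})=h\Delta_n-h^2/2+o_{\PP}(1)$ for each $h$, with $\Delta_n$ converging in law to $g$. Then, for any estimators $\hat h_n$ and any nondecreasing, lower semicontinuous $\Lambda:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:LAM}
\sup_{I\subset\rset\text{ finite}}\ \liminf_n\ \max_{h\in I}\ \E_{n,h}\Lambda(|\hat h_n-h|)\ge\E\Lambda(|g|).
\end{equation}
This is the theorem of Hájek and Le Cam; see \citet[Theorem~3.11.5]{VW96}.

\section{Concentration of the Empirical Covariance Operator}\label{sec:conc}

\subsection{A Sub-Gaussian Bound for a Fixed Number of Extremes}

We treat the events $\{N\le k\}$ and $\{N>k\}$ separately. On each of them, a suitable conditioning turns $S_k$ into a sum of independent centered terms plus a shift, to which Lemma~\ref{lem:pinelis} applies. The lemma produces a cubic term in the exponent. This term is absorbed when we average over the shift, because the lower tails of $N$ and of $U_{(k+1)}$ are light enough. The next lemma, proved in Appendix~\ref{app:conc}, contains the required computations.

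\begin{lemma}\label{lem:elem}
Let $\ell(\theta)=\theta^2/2-\theta^3/6+\theta^4/24$, and let $\theta,w\in[0,1]$.
\begin{enumerate}
\item[(a)] $\log(1+w\psi(\theta))\le(1+w)\theta^2/2-\ell(\theta)$.
\item[(b)] With $\theta'=\theta+\theta^2/8$, we have $\theta'-\log(1+\theta')\le\ell(\theta)$.
\item[(c)] For $k<n$ and $a\ge0$, we have $\E\exp(-anU_{(k+1)})\le(1+a)^{-k}$.
\end{enumerate}
\end{lemma}

Fix $\eps\in(0,\sqrt2]$ and set
\[
\theta=\eps b_q/2\in(0,1],\qquad w_u=s_u/b_u^2\in[0,1],\qquad\Psi_u=1+w_u\psi(\theta).
\]
Let $Y_1',\dots,Y_m'$ be independent with law $Q_u$, and let $v\in\Sa$ satisfy $\hs v\le ab_u$. Apply Markov's inequality and Lemma~\ref{lem:pinelis} with $\lambda=\theta/b_u$. Since $e^y\le2\cosh y\le e^y+1$ for $y\ge0$, we obtain
\begin{equation}\label{eq:cond}
\PP\Big(\Hs{v+\sum_{i=1}^m(Y_i'-M_u)}\ge k\eps\Big)\le(e^{\theta a}+1)\,\Psi_u^m\,e^{-k\theta\eps/b_u}.
\end{equation}
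Next, $1+w_u=2/b_u^2$ and $\eps/2=\theta/b_q$. Lemma~\ref{lem:elem}(a) therefore gives, after completing the square,
\begin{equation}\label{eq:square}
\log\Psi_u-\frac{\theta\eps}{b_u}\le\theta^2\Big(\frac1{b_u}-\frac1{b_q}\Big)^2-\frac{\eps^2}4-\ell(\theta).
\end{equation}

\begin{proposition}\label{prop:few}
$\PP(\hs{S_k}\ge k\eps,\ N\le k)\le\big(1+\PP(N\le k)\big)e^{-k\eps^2/4}$.
\end{proposition}
\begin{proof}
On $\{N\le k\}$ we have $S_k=v+\sum_{i:U_i\le q}(Y_i-M_q)$, where $v=\sum_{i=N+1}^k(Y_{(i)}-M_q)$. The shift $v$ is a function of the observations with $U_i>q$, and $\hs v\le(k-N)b_q$. By (F1), \eqref{eq:cond} and \eqref{eq:square} with $u=q$, on this event
\[
\PP(\hs{S_k}\ge k\eps\mid N)\le e^{\theta(k-N)}\Psi_q^N\,e^{-k\eps^2/2}+e^{-k\eps^2/4},
\]
where we used $\Psi_q^N\le\Psi_q^k$ in the last term. As $N$ is binomial with mean $k$, we have $\E x^N\le e^{k(x-1)}$ for $x>0$. Hence
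\[
\frac1k\log\E\big[e^{\theta(k-N)}\Psi_q^N\big]\le(e^{-\theta}-1+\theta)+w_qe^{-\theta}\psi(\theta)\le(1+w_q)\frac{\theta^2}2=\frac{\eps^2}4 .
\]
Integrating the conditional bound over $\{N\le k\}$ gives the result.
\end{proof}

On the complementary event, the conditional law of the retained angles depends on the empirical threshold. This is why $\lambda$ was allowed to depend on $u$: the change of law then enters \eqref{eq:square} only through a square.

\begin{proposition}\label{prop:many}
$\PP(\hs{S_k}\ge k\eps,\ N>k)\le\big(1+\PP(N>k)\big)e^{-k\eps^2/4}$.
\end{proposition}
\begin{proof}
We may assume $k<n$. The event $\{N>k\}$ is $\{U_{(k+1)}\le q\}$. Condition on $U_{(k+1)}=u=q(1-\tau)$, with $\tau\in(0,1)$. Then
\[
M_q=(1-\tau)M_u+\tau A,\qquad A=\E[Y\mid u<U\le q]\in\K .
\]
By (F2), $S_k$ has the form considered in \eqref{eq:cond}, with $m=k$, $v=k\tau(M_u-A)$ and $a=k\tau$.

Since $\langle M_u,A\rangle\ge0$, we have $(1-\tau)r_u\le r_q\le(1-\tau)r_u+\tau$, so $|r_u-r_q|\le\tau$. On $[0,1]$, the function $r\mapsto(1+r^2)^{-1/2}$ has Lipschitz constant $2/3^{3/2}<0.4$ and oscillation $1-2^{-1/2}<0.3$. Thus $(1/b_u-1/b_q)^2\le0.12\,\tau\le\tau/8$. From \eqref{eq:cond}, \eqref{eq:square} and $\ell(\theta)\ge\theta^2/8$ we get
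\[
\PP(\hs{S_k}\ge k\eps\mid U_{(k+1)}=u)\le\big(e^{\theta'k\tau-k\ell(\theta)}+1\big)e^{-k\eps^2/4},\qquad\theta'=\theta+\theta^2/8 .
\]
Finally $k\tau=k-nU_{(k+1)}$, and parts (c) and (b) of Lemma~\ref{lem:elem} give
\[
\E e^{\theta'(k-nU_{(k+1)})}\le e^{k\theta'}(1+\theta')^{-k}\le e^{k\ell(\theta)}.
\]
It remains to integrate over $\{N>k\}$.
\end{proof}

We can now state our first main result.

\begin{theorem}[Sub-Gaussian concentration]\label{thm:subg}
For all $1\le k\le n$ and all $\eps>0$,
\[
\PP\big(\hs{\Ch-\Ct}\ge\eps\big)\le3\exp(-k\eps^2/4).
\]
In particular, for $\delta\in(0,1)$, inequality \eqref{eq:new} holds with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
For $\eps>\sqrt2$ the probability is zero, by \eqref{eq:cone}. Otherwise add the bounds of Propositions~\ref{prop:few} and~\ref{prop:many}.
\end{proof}

\subsection{Simultaneous Bounds and Empirical Eigenspaces}

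To handle all values of $k$ together, we control $\max_{k\le K}\hs{S_k}$. This is a function of the $K$ largest observations. The bounded differences inequality of \cite{Mc98}, applied to the whole sample, would give a variance factor of order $n$. The following result replaces $n$ by the number of retained observations.

\begin{proposition}[Bounded differences for the largest observations]\label{prop:bd}
Let $F:\Hilb^k\to\rset$ be measurable and symmetric. Assume that changing one argument changes $F$ by at most $c>0$. Then $Z=F(X_{(1)},\dots,X_{(k)})$ satisfies, for all $t>0$,
\[
\PP(Z-\E Z\ge t)\le\exp\Big(-\frac{t^2}{2kc^2}\Big).
\]
\end{proposition}

The proof, given in Appendix~\ref{app:conc}, follows the coupling method of \cite{Ma86}. The additional idea is to reveal two coupled samples by decreasing norm, and to stop as soon as one of them has produced $k$ points.

\begin{theorem}[A bound for all $k$]\label{thm:unif}
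Let $\eta>1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $k\in\{1,\dots,n\}$,
\[
\hs{\Ch-\Ct}\le\sqrt{\frac\eta k}\Big(4\sqrt2+2\sqrt{\log(1/\delta)+2\log(2+\log_\eta k)}\Big).
\]
\end{theorem}
\begin{proof}
Fix $K\le n$ and let $Z_K=\max_{k\le K}\hs{S_k}$. View it as a symmetric function of $K$ points of $\Hilb$, breaking ties by a fixed Borel total order and attaching the operator $0$ to the point $0$. Replacing one point changes at most one element in the list of the $k$ largest points, for each $k$. By \eqref{eq:cone}, Proposition~\ref{prop:bd} applies with $c=\sqrt2$.

To bound $\E Z_K$, put $\xi_{ik}=\1\{U_i\le k/n\}$. The set of the $k$ largest observations and the set $\{X_i:\xi_{ik}=1\}$ are nested, so, as in \cite{CHS},
\[
\hs{S_k}\le\Hs{\sum_{i=1}^n\big(\xi_{ik}Y_i-\E[\xi_{ik}Y_i]\big)}+\Big|\sum_{i=1}^n(\xi_{ik}-\E\xi_{ik})\Big| .
\]
By symmetrization, the expected maximum over $k\le K$ of the first term is at most $2\,\E\max_{k\le K}\hs{\sum_i\sigma_i\xi_{ik}Y_i}$, where the $\sigma_i$ are independent random signs. Given the sample, these are partial sums of independent symmetric vectors. By Lévy's inequality, the conditional second moment of their maximal norm is at most $2\sum_i\xi_{iK}$. The first term thus contributes at most $2\sqrt{2K}$, and so does the second, by the same argument. Hence, for $x>0$,
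\begin{equation}\label{eq:max}
\PP\big(Z_K>\sqrt K(4\sqrt2+2\sqrt x)\big)\le e^{-x}.
\end{equation}
We conclude by the usual geometric blocking. For each integer $m\ge0$, apply \eqref{eq:max} with $K_m=\min(n,\lfloor\eta^{m+1}\rfloor)$ and $e^{-x}=\delta/(m+2)^2$. These probabilities sum to less than $\delta$. Given $k\le n$, the choice $m=\lfloor\log_\eta k\rfloor$ satisfies $k\le K_m\le\eta k$, which yields the stated bound.
\end{proof}

\begin{remark}[Data-driven choice of $k$]
Theorem~\ref{thm:unif} applies to any $\hat k$ computed from the sample, for instance one read off a Hill plot. In particular, if $X$ is regularly varying, then $\widehat C_{\hat k}$ is consistent for $C_\infty$ whenever $\hat k\to\infty$ and $\hat k/n\to0$ in probability. The iterated logarithm cannot be removed. Indeed $(S_k)$ is a random walk when $\Theta$ is independent of $R$, so the law of the iterated logarithm applies.
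\end{remark}

Both theorems carry over to the principal subspaces, which sharpens Corollary~4.3 of \cite{CHS}. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Ct$. Let $\Pi$ and $\widehat\Pi$ be the orthogonal projections onto the spans of $p$ leading eigenfunctions of $\Ct$ and $\Ch$ respectively.

\begin{corollary}[Empirical eigenspaces]\label{cor:eig}
With probability at least $1-\delta$, for every $p$ such that $\lambda_p>\lambda_{p+1}$,
\[
\hs{\widehat\Pi-\Pi}\le\frac2{\lambda_p-\lambda_{p+1}}\cdot2\sqrt{\frac{\log(3/\delta)}k}.
\]
The same holds for all $k$ at once if the last factor is replaced by the bound of Theorem~\ref{thm:unif}.
\end{corollary}
\begin{proof}
We use the curvature argument of \cite{VL13}. Let $(\varphi_j)$ be an orthonormal eigenbasis of $\Ct$ whose first $p$ elements span the range of $\Pi$, and put $a_j=\|\widehat\Pi\varphi_j\|^2$. Then $\sum_{j\le p}(1-a_j)=\sum_{j>p}a_j=\frac12\hs{\widehat\Pi-\Pi}^2$. Since also $\langle\Ch,\Pi-\widehat\Pi\rangle\le0$,
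\[
\tfrac12(\lambda_p-\lambda_{p+1})\hs{\widehat\Pi-\Pi}^2\le\langle\Ct,\Pi-\widehat\Pi\rangle\le\langle\Ct-\Ch,\Pi-\widehat\Pi\rangle .
\]
Apply the Cauchy--Schwarz inequality and Theorem~\ref{thm:subg} or~\ref{thm:unif}.
\end{proof}

\section{Exact Minimax Constants}\label{sec:minimax}

We now determine the best possible radius at a fixed confidence level. For large $k$, the error $\sqrt k(\Ch-\Ct)$ is close in law to a Gaussian operator plus a term due to the threshold. The latter is a Lipschitz function of a Gaussian variable. It need not be linear, because the law of the angle may change quickly near $\tnk$. We study this limit problem first.

\subsection{A Gaussian Tail Comparison}

Put $z_0=\Phi^{-1}(0.975)=1.95996\ldots$

\begin{proposition}\label{prop:gauss}
Let $Y$ be a random element of $\K$ with $\hs Y=1$ and mean $C$. Let $G$ be a centered Gaussian element of $\Sa$ with the same covariance as $Y$, independent of $g$. Let $A:\rset\to\K$ be measurable and put $D(t)=\int_0^t(A(v)-C)\ud v$. Then, for every $z\ge z_0$,
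\[
\PP\big(\hs{G+D(g)}>\sqrt2\,z\big)\le2\bPhi(z).
\]
\end{proposition}

Equality holds when $Y=e_1\otimes e_1$ and $A\equiv e_2\otimes e_2$ with $e_1,e_2$ orthonormal. When $A$ is constant, $\hs{G+D(g)}^2$ is a Gaussian quadratic form with mean at most $2$, and the inequality is a case of the theorem of \cite{SB03}. For general $A$ a different argument is needed, which is given in Appendix~\ref{app:minimax}. We show that, by isoperimetry, a violation of the inequality would force the quantiles at lower levels to be large as well. This turns out to be incompatible with a truncated second moment.

\subsection{Matching Upper and Lower Bounds}

In the rest of this section $\dim\Hilb\ge2$, and limits are taken along a sequence $k=k_n\to\infty$ with $k/n\to0$. Fix $\alpha>0$. Let $\mathcal P$ be either the class of all laws on $\Hilb$ whose norm has a continuous distribution function, or its subclass of regularly varying laws with index $\alpha$. An estimator $T_n$ is any measurable function of the sample with values in the space of Hilbert--Schmidt operators.

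\begin{proposition}[Upper bound]\label{prop:upper}
For every $z>z_0$,
\[
\limsup_n\ \sup_{P\in\mathcal P}\PP\big(\sqrt k\,\hs{\Ch-\Ct}>\sqrt2\,z\big)\le2\bPhi(z).
\]
Moreover $\limsup_n\sup_{P\in\mathcal P}k\,\E\hs{\Ch-\Ct}^2\le2$.
\end{proposition}
\begin{proof}
It suffices to consider an arbitrary sequence of laws $P_n\in\mathcal P$. We omit the index $n$ and write $C=M_q$ and $V=U_{(k+1)}$, so that
\[
\sqrt k(\Ch-C)=\sqrt k(\Ch-M_V)+\sqrt k(M_V-C).
\]

\emph{The threshold term.} By (F3), $\zeta=\sqrt k(V/q-1)$ has a continuous distribution function $F_\zeta$, which does not depend on $P_n$ and converges uniformly to $\Phi$. Thus $g=\Phi^{-1}(F_\zeta(\zeta))$ is standard Gaussian, and $\zeta-g\to0$ in probability. Put $A(v)=\E[Y\mid U=q(1+v/\sqrt k)]$, with $A(v)=C$ when $q(1+v/\sqrt k)\notin(0,1)$, and define $D$ as in Proposition~\ref{prop:gauss}. The integral of $u\mapsto\E[Y\mid U=u]-C$ over $(0,q)$ vanishes, so
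\[
V(M_V-C)=\int_q^V\big(\E[Y\mid U=u]-C\big)\ud u=\frac q{\sqrt k}D(\zeta).
\]
Since $D$ is $\sqrt2$-Lipschitz, $D(0)=0$ and $V/q\to1$ in probability, we get $\sqrt k(M_V-C)=D(g)+o_{\PP}(1)$.

\emph{The angular term.} The total variation distance between $Q_V$ and $Q_q$ is at most $\tau=1-\min(V,q)/\max(V,q)$. Given $V$, use (F2) to couple the $k$ retained operators, independently of one another, with operators $Y_1',\dots,Y_k'$ of law $Q_q$, each pair being unequal with probability at most $\tau$. Then $W=k^{-1/2}\sum_{i=1}^k(Y_i'-C)$ is independent of $V$, hence of $g$. By \eqref{eq:cone},
\[
\E\hs{\sqrt k(\Ch-M_V)-W}^2\le2\,\E\tau\to0 .
\]
We have shown that
\begin{equation}\label{eq:expansion}
\sqrt k(\Ch-C)=W+D(g)+o_{\PP}(1).
\end{equation}

\emph{Tail probabilities.} Take $z_0\le z_1<z_2<z$. Let $h:\rset\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2z_1^2]$ and to $1$ on $[2z_2^2,\infty)$. The function $H(v)=h(\hs v^2)$ has a bounded third derivative on $\Sa$. Let $G$ be centered Gaussian with the covariance of $Y_1'$, independent of $g$. The third moments of $\hs{Y_1'-C}$ and $\hs G$ are bounded by an absolute constant. Replacing the summands of $W$ by Gaussian ones, one at a time (Lindeberg's method), gives
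\[
\sup_{v\in\Sa}|\E H(W+v)-\E H(G+v)|=O(k^{-1/2}),
\]
with a constant depending only on $h$. By \eqref{eq:expansion} and Proposition~\ref{prop:gauss}, the probability in the statement is therefore at most $\E H(G+D(g))+o(1)\le2\bPhi(z_1)+o(1)$. Let $z_1\uparrow z$.

\emph{Quadratic risk.} By independence, $\E\hs{W+D(g)}^2\le s_q+b_q^2=2$. Hence \eqref{eq:expansion} gives $\limsup_n\E\min(k\hs{\Ch-C}^2,x)\le2$ for each $x>0$. By Theorem~\ref{thm:subg}, the truncation lowers the expectation by at most $12e^{-x/4}$. Let $x\to\infty$.
\end{proof}

One might hope to reduce the effect of the threshold with another estimator, for instance a weighted average of the extreme angles. In the worst case this is impossible.

\begin{proposition}[Lower bound]\label{prop:lower}
For any estimators $T_n$ and every $z>0$,
\[
\liminf_n\ \sup_{P\in\mathcal P}\PP\big(\sqrt k\,\hs{T_n-\Ct}>\sqrt2\,z\big)\ge2\bPhi(z).
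\]
Moreover $\liminf_n\sup_{P\in\mathcal P}k\,\E\hs{T_n-\Ct}^2\ge2$.
\end{proposition}
\begin{proof}
Let $e_1,e_2$ be orthonormal and put $E_j=e_j\otimes e_j$. For $\beta\in(0,q)$ consider the following law. With probability $\beta$, $X=Re_1$, where $R$ is Pareto with index $\alpha$ on $[1,\infty)$. Otherwise $X=Re_2$, where $R$ is uniform on $(0,1)$. This law belongs to $\mathcal P$, and
\[
\Ct=(\beta/q)E_1+(1-\beta/q)E_2 .
\]
Setting $\hat\beta=q(1+\langle T_n,E_1-E_2\rangle)/2$, the Cauchy--Schwarz inequality gives $\hs{T_n-\Ct}\ge\sqrt2\,|\hat\beta-\beta|/q$.

Fix $a\in(0,1)$ and let $P_{n,h}$ be the law of the sample when $n\beta=ak+h\sqrt{ak}$. For each $h$ this value of $\beta$ lies in $(0,q)$ for large $n$; if it does not, set $P_{n,h}=P_{n,0}$. With $\hat h_n=(n\hat\beta-ak)/\sqrt{ak}$, we have under $P_{n,h}$, for large $n$,
\[
\sqrt k\,\hs{T_n-\Ct}\ge\sqrt{2a}\,|\hat h_n-h| .
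\]
Let $B$ be the number of observations with angle $e_1$. Under $P_{n,0}$, the variable $\Delta_n=(B-ak)/\sqrt{ak}$ converges in law to $g$, and
\[
\log\frac{\mathrm dP_{n,h}}{\mathrm dP_{n,0}}=B\log\Big(1+\frac h{\sqrt{ak}}\Big)+(n-B)\log\Big(1-\frac{h\sqrt{ak}}{n-ak}\Big)=h\Delta_n-\frac{h^2}2+o_{\PP}(1).
\]
Apply \eqref{eq:LAM} with $\Lambda(x)=\1\{x>z/\sqrt a\}$ and with $\Lambda(x)=2ax^2$. The two lower limits in the statement are at least $2\bPhi(z/\sqrt a)$ and $2a$. Let $a\uparrow1$.
\end{proof}

For an estimator $T$, define the guaranteed radius and the maximal quadratic risk by
\begin{align*}
\mathrm{rad}_n(T,\delta)&=\inf\Big\{\eps>0:\ \sup_{P\in\mathcal P}\PP\big(\hs{T-\Ct}>\eps\big)\le\delta\Big\},\\
\mathrm{risk}_n(T)&=\sup_{P\in\mathcal P}\E\hs{T-\Ct}^2 .
\end{align*}
Thus $\mathrm{rad}_n(\Ch,\delta)$ is the smallest number that could stand on the right-hand side of \eqref{eq:old}. Our second main result identifies it asymptotically.

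\begin{theorem}[Exact minimax constants]\label{thm:minimax}
Let $k\to\infty$ and $k/n\to0$. For every $\delta\in(0,0.05]$,
\[
\lim_n\sqrt k\;\mathrm{rad}_n(\Ch,\delta)=\lim_n\sqrt k\,\inf_T\mathrm{rad}_n(T,\delta)=\sqrt2\;\Phi^{-1}(1-\delta/2).
\]
Moreover,
\[
\lim_nk\;\mathrm{risk}_n(\Ch)=\lim_nk\,\inf_T\mathrm{risk}_n(T)=2 .
\]
\end{theorem}
\begin{proof}
Put $z_\delta=\Phi^{-1}(1-\delta/2)\ge z_0$. If $z>z_\delta$, then $2\bPhi(z)<\delta$, and Proposition~\ref{prop:upper} gives $\sqrt k\,\mathrm{rad}_n(\Ch,\delta)\le\sqrt2z$ for large $n$. If $0<z<z_\delta$, Proposition~\ref{prop:lower} gives $\liminf_n\sqrt k\,\mathrm{rad}_n(T_n,\delta)\ge\sqrt2z$ for every sequence $T_n$, in particular for a nearly optimal one. The claim on the risk follows from the same two propositions.
\end{proof}

\begin{remark}[Optimality of the exponents]
Suppose that some estimator satisfies $\PP(\hs{T_n-\Ct}\ge\eps)\le Ke^{-ck\eps^2}$ for all $n$, $k$, $\eps$ and $P\in\mathcal P$. Proposition~\ref{prop:lower} gives $2\bPhi(z)\le Ke^{-2cz^2}$ for all $z>0$, so $c\le1/4$, whatever $K$ is. The exponent in Theorem~\ref{thm:subg} is therefore optimal. So is the one in Proposition~\ref{prop:bd}, as is seen by applying it to $Z=\hs{S_k}$, whose mean is $O(\sqrt k)$.
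\end{remark}

\begin{remark}[Scope]
The value $0.05$ comes from our proof, but some restriction on $\delta$ is needed. If $\dim\Hilb=\infty$, take $R$ Pareto and $\Theta$ independent of $R$, uniform on $k^3$ orthonormal vectors. The retained angles are distinct with probability tending to one, so $\sqrt k\,\hs{\Ch-\Ct}\to1$ in probability. This exceeds $\sqrt2\,\Phi^{-1}(1-\delta/2)$ when $\delta\ge1/2$. Also, like \eqref{eq:old}, Theorem~\ref{thm:minimax} concerns guarantees that are uniform over the law of $X$. The least favorable laws depend on $n$, and a fixed law may have a smaller error. We do not claim that the prefactor $3$ in Theorem~\ref{thm:subg}, the term $4\sqrt2$ in Theorem~\ref{thm:unif} or the constant in Corollary~\ref{cor:eig} is optimal.
\end{remark}

\section{Illustrative Numerical Comparison}\label{sec:num}

The table gives $\sqrt k$ times the radius provided by each result. For \eqref{eq:old} we keep only the leading term, which favors that bound.

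\begin{center}
\begin{tabular}{lccc}
\hline
 & $\delta=0.05$ & $\delta=0.01$ & $\delta=0.001$\\
\hline
Leading term of \eqref{eq:old}, one fixed $k$ & 14.60 & 17.13 & 20.17\\
Theorem~\ref{thm:unif} with $\eta=1.21$, all $k\le10^6$ at once & 13.72 & 14.22 & 14.89\\
Theorem~\ref{thm:subg}, one fixed $k$ & 4.05 & 4.78 & 5.66\\
Exact asymptotic value, Theorem~\ref{thm:minimax} & 2.77 & 3.64 & 4.65\\
\hline
\end{tabular}
\end{center}

At the $95\%$ level, Theorem~\ref{thm:subg} certifies a given accuracy with about $13$ times fewer extreme observations than \eqref{eq:old}. For $k=100$, the value used in the data analysis of \cite{CHS}, the radius falls from $1.62$, which exceeds the trivial bound $\sqrt2$, to less than $0.41$.

\begin{thebibliography}{99}

\bibitem[Bobkov and Götze(1999)]{BG99}
Bobkov, S.~G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1--28.

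\bibitem[Borell(1975)]{Bo75}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

\bibitem[Boucheron and Thomas(2012)]{BT12}
Boucheron, S. and Thomas, M. (2012). Concentration inequalities for order statistics. arXiv:1207.7209.

\bibitem[Boucheron and Thomas(2015)]{BT15}
Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. arXiv:1503.05077.

\bibitem[Butsch and Fasen-Hartmann(2025)]{BF25}
Butsch, L. and Fasen-Hartmann, V. (2025). Estimation of the number of principal components in high-dimensional multivariate extremes. arXiv:2505.22437.

\bibitem[Clémençon et~al.(2024)]{CHS}
Clémençon, S., Huet, N. and Sabourin, A. (2024). Regular variation in Hilbert spaces and principal component analysis for functional extremes. \emph{Stochastic Process. Appl.} 174. Statement numbers refer to arXiv:2308.01023, August 2023.

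\bibitem[Clémençon and Sabourin(2025)]{CS25}
Clémençon, S. and Sabourin, A. (2025). Weak signals and heavy tails: learning theory meets extreme value analysis. arXiv:2504.06984.

\bibitem[Cooley et~al.(2026)]{CSW26}
Cooley, D., Sabourin, A. and Wixson, T. (2026). Principal component analysis for multivariate extremes. arXiv:2606.07213.

\bibitem[Cooley and Thibaud(2019)]{CT19}
Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. \emph{Biometrika} 106, 587--604.

\bibitem[Drees(2025)]{Dr25}
Drees, H. (2025). Asymptotic behavior of principal component projections for multivariate extremes. arXiv:2503.22296.

\bibitem[Drees and Sabourin(2021)]{DS21}
Drees, H. and Sabourin, A. (2021). Principal component analysis for multivariate extremes. \emph{Electron. J. Stat.} 15, 908--943.

\bibitem[Goix et~al.(2015)]{GSC15}
Goix, N., Sabourin, A. and Clémençon, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study. In \emph{Conference on Learning Theory}, 843--860.

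\bibitem[Kemperman(1969)]{Ke69}
Kemperman, J.~H.~B. (1969). On the optimum rate of transmitting information. \emph{Ann. Math. Statist.} 40, 2156--2177.

\bibitem[Lederer et~al.(2025)]{LST25}
Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

\bibitem[Lhaut et~al.(2022)]{LSS22}
Lhaut, S., Sabourin, A. and Segers, J. (2022). Uniform concentration bounds for frequencies of rare events. \emph{Statist. Probab. Lett.} 189.

\bibitem[Marton(1986)]{Ma86}
Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 445--446.

\bibitem[McDiarmid(1998)]{Mc98}
McDiarmid, C. (1998). Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, 195--248. Springer.

\bibitem[Pinelis(1994)]{Pi94}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

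\bibitem[Sudakov and Tsirel'son(1978)]{ST78}
Sudakov, V.~N. and Tsirel'son, B.~S. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 9--18.

\bibitem[Székely and Bakirov(2003)]{SB03}
Székely, G.~J. and Bakirov, N.~K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

\bibitem[van~der Vaart and Wellner(1996)]{VW96}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vu and Lei(2013)]{VL13}
Vu, V.~Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.} 41, 2905--2947.

\end{thebibliography}

\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proofs for Section~\ref{sec:conc}}\label{app:conc}

\subsection*{Proof of Lemma~\ref{lem:elem}.}

(a) Put $h=\theta^3/6-\theta^4/24$, so that $h\ge\theta^3/8\ge\theta^4/8$. The claim is $1+w\psi(\theta)\le\exp(w\theta^2/2+h)$. Since $\sum_{j\ge5}\theta^j/j!\le\theta^5/16\le\theta^2h/2$,
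\[
1+w\psi(\theta)\le1+\frac{w\theta^2}2+\frac{w\theta^2h}2+wh+\frac{w\theta^4}{12}.
\]
On the other hand, $e^y\ge1+y+y^2/2$ for $y\ge0$ gives
\[
\exp\Big(\frac{w\theta^2}2+h\Big)\ge1+\frac{w\theta^2}2+\frac{w\theta^2h}2+h+\frac{w^2\theta^4}8 .
\]
The claim follows, because $(1-w)h+w^2\theta^4/8\ge(1-w+w^2)\theta^4/8\ge w\theta^4/8$.

(b) Both sides vanish at $\theta=0$. Comparing derivatives, it suffices to show that
\[
(1+\theta/8)(1+\theta/4)\le(1+\theta+\theta^2/8)(1-\theta/2+\theta^2/6).
\]
The right-hand side minus the left-hand side equals $\theta(12-23\theta+10\theta^2+2\theta^3)/96$. Since $2\theta^3\ge4\theta^2-2\theta$, the cubic factor is at least $12-25\theta+14\theta^2$, which has negative discriminant and is therefore positive.

(c) Let $c=an/(n+1)$, so that $c\ge ak/(k+1)$. Use (F3) and apply Jensen's inequality to $\Gamma_{n+1}$, given the ratio $\Gamma_{k+1}/\Gamma_{n+1}$. This gives
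\[
\E e^{-anU_{(k+1)}}=\E e^{-c(n+1)U_{(k+1)}}\le\E e^{-c\Gamma_{k+1}}\le\Big(1+\frac{ak}{k+1}\Big)^{-(k+1)}\le(1+a)^{-k}.
\]
The last step holds because $m\mapsto(1+ak/m)^m$ is nondecreasing. \qed

\subsection*{Proof of Proposition~\ref{prop:bd}.}

\emph{Step 1: revealing the sample by decreasing norm.} Fix an integer $J$. Call the pairs $a=(j,i)$, with $1\le j\le J$ and $1\le i\le n$, \emph{sites}, and order them lexicographically. Let the $\omega_{j,i}$ be independent variables with values in $\Hilb\cup\{*\}$. With probability $1/(J-j+1)$, $\omega_{j,i}$ is drawn from the law of $X$ given $U\in((j-1)/J,j/J]$, and otherwise it equals $*$. Write $\mu=\bigotimes_a\mu_a$ for the law of $\omega$. If $X_i$ is the first value different from $*$ among $\omega_{1,i},\dots,\omega_{J,i}$, then $X_1,\dots,X_n$ are independent copies of $X$.

Scan the sites in order. Say that $(j,i)$ is \emph{open} if, before it is reached, fewer than $k$ values have been recorded and none of them has label $i$. A value different from $*$ found at an open site $(j,i)$ is recorded, with label $i$. Exactly $k$ values are recorded; let $Z_J$ be $F$ evaluated at them. We have $Z_J=Z$ unless two of the $U_i$ fall in the same interval $((j-1)/J,j/J]$, an event of probability at most $n^2/J$. As $F$ is bounded, it suffices to prove, for all $J$ and $\lambda>0$, that
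\begin{equation}\label{eq:mgf}
\log\E_\mu e^{\lambda(Z_J-\E_\mu Z_J)}\le kc^2\lambda^2/2 .
\end{equation}
Indeed, one then lets $J\to\infty$ and applies Markov's inequality.

\emph{Step 2: coupling.} Let $\nu$ be the probability measure with density proportional to $e^{\lambda Z_J}$ with respect to $\mu$. Build $\omega\sim\mu$ and $\omega'\sim\nu$ site by site. Given the past of both, draw $(\omega_a,\omega_a')$ from a maximal coupling of $\mu_a$ and $\nu_a$, where $\nu_a$ is the conditional law under $\nu$ of coordinate $a$ given the earlier coordinates of $\omega'$. Let $O_a$ be the indicator that $a$ is open for both configurations. It is determined by the past. Put
\[
L=\sum_aO_a\1\{\omega_a\ne\omega_a'\}.
\]
We claim that the two recorded lists have at least $k-L$ entries in common. Consider the list that is completed first (either one in case of a tie), and one of its $k$ labels $i$. Let $a=(j,i)$ be the first site with this label at which $\omega$ or $\omega'$ differs from $*$. Before $a$, neither list is complete and neither contains the label $i$, so $O_a=1$. Either $\omega_a=\omega_a'$, and this value enters both lists, or $a$ is counted in $L$. This proves the claim, and hence
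\begin{equation}\label{eq:transport}
\E_\nu Z_J-\E_\mu Z_J\le c\,\E L=c\,\E\sum_aO_a\TV(\mu_a,\nu_a).
\end{equation}

\emph{Step 3: the cost of the coupling.} Let $\varrho=\mathrm d\nu_a/\mathrm d\mu_a$. In the definition $\TV(\mu_a,\nu_a)=\sup_B|\mu_a(B)-\nu_a(B)|$ we may assume $*\notin B$, by passing to the complement. Recall the inequality $(x-1)^2\le\frac23(x+2)(x\log x-x+1)$ for $x\ge0$ \citep{Ke69}. Together with the Cauchy--Schwarz inequality it gives
\[
\TV(\mu_a,\nu_a)\le\int_{\Hilb}|\varrho-1|\ud\mu_a\le\Big(\tfrac23\big(\nu_a(\Hilb)+2\mu_a(\Hilb)\big)\,\KL(\nu_a\,|\,\mu_a)\Big)^{1/2},
\]
where $\KL$ is the Kullback--Leibler divergence. Each configuration records only $k$ values, so
\[
\E\sum_aO_a\mu_a(\Hilb)=\E\sum_aO_a\1\{\omega_a\ne*\}\le k,\qquad\text{and likewise}\qquad\E\sum_aO_a\nu_a(\Hilb)\le k .
\]
By the chain rule, $\E\sum_a\KL(\nu_a\,|\,\mu_a)=\KL(\nu\,|\,\mu)$. A second use of the Cauchy--Schwarz inequality yields $\E L\le\sqrt{2k\,\KL(\nu\,|\,\mu)}$.

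We conclude by duality, as in \cite{BG99}. By the definition of $\nu$ and \eqref{eq:transport}, the left-hand side of \eqref{eq:mgf} equals
\[
\lambda(\E_\nu Z_J-\E_\mu Z_J)-\KL(\nu\,|\,\mu)\le\lambda c\sqrt{2k\,\KL(\nu\,|\,\mu)}-\KL(\nu\,|\,\mu)\le kc^2\lambda^2/2 .
\]
This completes the proof. \qed

\section{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

\subsection*{Proof of Proposition~\ref{prop:gauss}.}

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance operator of $Y$ on $\Sa$, with orthonormal eigenvectors $E_1,E_2,\dots$ Put
\[
r=\hs C,\qquad s=1-r^2=\sum_j\mu_j,\qquad L=(2-3s/4)^{1/2}\le\sqrt2 .
\]
The following lemma shows that, when $s>0$, the total variance $2$ cannot be carried by a single direction.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] For $W\in\Sa$ with $\hs W=1$ and $A_0\in\K$, we have $\Var\langle W,Y\rangle+\langle W,A_0-C\rangle^2\le L^2$.
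\item[(b)] $\sum_j\mu_j^2\le s(1-s)$, and $\mu_1+1\le L^2$.
\item[(c)] $\frac13\phi(0)\,\E\hs G^3\le s\,(0.115+0.081\,s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replacing $W$ by $-W$ if necessary, assume $\langle W,A_0-C\rangle\ge0$. Let $W_+$ and $W_-$ be the positive and negative parts of $W$, and put $a_\pm=\hs{W_\pm}$, so that $a_+^2+a_-^2=1$. Since $\langle W,C\rangle\le\langle W,A_0\rangle\le a_+$, the left-hand side is at most $\E(a_+-\langle W,Y\rangle)^2$. Now $0\le a_+-\langle W,Y\rangle\le a_++\xi$, where $\xi=\langle W_-,Y\rangle$ lies in $[0,a_-]$ and $\E\xi\le ra_-$. The left-hand side is thus at most
\[
a_+^2+2ra_+a_-+ra_-^2 .
\]
On the unit circle this quadratic form is at most $L^2=(5+3r^2)/4$. Indeed $L^2>1$, and
\[
16\big[(L^2-1)(L^2-r)-r^2\big]=(1-r)^2(9r^2+6r+5)\ge0 .
\]

(b) Let $Y'$ be an independent copy of $Y$. In the decomposition
\[
\langle Y,Y'\rangle-r^2=\langle Y-C,Y'-C\rangle+\langle Y-C,C\rangle+\langle C,Y'-C\rangle
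\]
the three terms are centered and uncorrelated, and the first has variance $\sum_j\mu_j^2$. The variable $\langle Y,Y'\rangle$ lies in $[0,1]$ and has mean $r^2$, so its variance is at most $r^2(1-r^2)=s(1-s)$. This proves the first claim. The second follows from $\mu_1^2\le s(1-s)=(1-3s/4)^2-(1-5s/4)^2$.

(c) We may assume $s>0$. Write $\hs G^2=\sum_j\mu_j\omega_j^2$ with independent standard Gaussian $\omega_j$. Jensen's inequality, with weights $\mu_j/s$, gives $\E\hs G^3\le s^{3/2}\E|g|^3=4\phi(0)s^{3/2}$. The left-hand side of (c) is then at most $2s^{3/2}/(3\pi)\le0.213\,s^{3/2}$. The polynomial $0.115+0.081y^2-0.213y$ decreases on $[0,3/4]$ and equals $0.0008125$ at $y=3/4$. Taking $y=\sqrt s$ settles the case $s\le9/16$.

For $s\ge9/16$, part (b) gives $\E\hs G^4=s^2+2\sum_j\mu_j^2\le s(2-s)$. By the Cauchy--Schwarz inequality, $\E\hs G^3\le s\sqrt{2-s}\le1.2\,s$. As $\phi(0)<0.4$, the left-hand side of (c) is at most $0.16\,s$, while $0.115+0.081\,s>0.16$.
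\end{proof}

\emph{Step 1: reductions.} It is enough to prove that
\begin{equation}\label{eq:half}
\PP\big(g>0,\ \hs{G+D(g)}>\sqrt2\,z\big)\le\bPhi(z).
\end{equation}
Indeed, the same bound on $\{g<0\}$ follows on replacing $(g,G,A(\cdot))$ by $(-g,-G,A(-\,\cdot))$. Write $G=\sum_j\sqrt{\mu_j}\,\omega_jE_j$. By Fatou's lemma, we may replace $G$ in \eqref{eq:half} by a partial sum $B\omega=\sum_{j\le m}\sqrt{\mu_j}\,\omega_jE_j$, with $\omega\in\rset^m$. The linear map $B$ satisfies $|B^*W|^2\le\Var\langle W,Y\rangle$ for $W\in\Sa$, and $\hs{B\omega}\le\hs G$.

\emph{Step 2: a Lipschitz function.} Define $f$ on $\rset\times\rset^m$ by
\[
f(t,\omega)=\begin{cases}\hs{B\omega+D(t)},&t\ge0,\\ \hs{B\omega}+t,&t\le0.\end{cases}
\]
For $t,t'\ge0$, the convexity of $\K$ gives $D(t')-D(t)=(t'-t)(A_0-C)$ for some $A_0\in\K$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:geom}(a), for every unit vector $W$ of $\Sa$,
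\[
\big\langle W,\ B(\omega'-\omega)+D(t')-D(t)\big\rangle\le L\big(|\omega'-\omega|^2+(t'-t)^2\big)^{1/2}.
\]
So $f$ is $L$-Lipschitz on $\{t\ge0\}$. On $\{t\le0\}$ its Lipschitz constant is at most $\sqrt{\mu_1+1}\le L$, by Lemma~\ref{lem:geom}(b). The two formulas agree at $t=0$, so $f$ is $L$-Lipschitz everywhere. By Gaussian isoperimetry, $f(g,\omega)$ is distributed as $\chi(g)$, with $\chi$ nondecreasing and $L$-Lipschitz.

Put $x_0=\sqrt2\,z_0$. It suffices to show that $\chi(z_0)\le x_0$. Indeed, since $L\le\sqrt2$, this implies $\chi(z)\le\sqrt2\,z$ for all $z\ge z_0$. Then $\PP(f(g,\omega)>\sqrt2\,z)\le\bPhi(z)$, which gives \eqref{eq:half}.

\emph{Step 3: a truncated second moment.} Suppose that $\chi(z_0)>x_0$, and let
\[
\mathcal M=\E\min\big(\max(f(g,\omega),0)^2,\ x_0^2\big).
\]
We have $\chi(t)>x_0$ for $t\ge z_0$, and $\chi(t)>x_0-L(z_0-t)\ge0$ for $0\le t\le z_0$. Hence
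\[
\mathcal M>x_0^2\,\bPhi(z_0)+\int_0^{z_0}\big(x_0-L(z_0-t)\big)^2\phi(t)\ud t .
\]
On the other hand, $\E f(t,\omega)^2\le s+(2-s)t^2$ for $t\ge0$, by \eqref{eq:cone}. Also $\int_0^y(y-t)^2\phi(t)\ud t\le\phi(0)y^3/3$ for $y\ge0$. Distinguishing the cases $g>z_0$, $0\le g\le z_0$ and $g<0$, we get
\[
\mathcal M\le x_0^2\,\bPhi(z_0)+\int_0^{z_0}\big(s+(2-s)t^2\big)\phi(t)\ud t+\tfrac13\phi(0)\,\E\hs G^3 .
\]
The last two displays and Lemma~\ref{lem:geom}(c) imply
\begin{equation}\label{eq:contra}
\Delta:=\int_0^{z_0}\Big[\big(x_0-L(z_0-t)\big)^2-s-(2-s)t^2\Big]\phi(t)\ud t<s\,(0.115+0.081\,s).
\end{equation}

\emph{Step 4: evaluation of $\Delta$.} Let $\kappa=1-L/\sqrt2$. Then $2\kappa=3s/8+\kappa^2$, so that $\kappa\ge3s/16$. Also $x_0-L(z_0-t)=\sqrt2\,(t+\kappa(z_0-t))$. Expanding the square gives
\[
\Delta=s\big(\tfrac34I_1-I_0\big)+2\kappa^2I_2,
\]
where, using $\Phi(z_0)-\frac12=0.475$, $\phi(0)=0.39894\ldots$ and $\phi(z_0)=0.05844\ldots$,
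\begin{align*}
I_0&=\int_0^{z_0}(1-t^2)\phi(t)\ud t=z_0\phi(z_0)<0.1146,\\
I_1&=\int_0^{z_0}t(z_0-t)\phi(t)\ud t=z_0\phi(0)-0.475>0.3068,\\
I_2&=\int_0^{z_0}z_0(z_0-t)\phi(t)\ud t=z_0\big(0.475\,z_0-\phi(0)+\phi(z_0)\big)>1.157 .
\end{align*}
Thus $\frac34I_1-I_0>0.115$ and $2(3/16)^2I_2>0.081$. It follows that $\Delta\ge s\,(0.115+0.081\,s)$, which contradicts \eqref{eq:contra}. Hence $\chi(z_0)\le x_0$, and the proof is complete. \qed

\end{document}
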